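\documentclass{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rob}{\mathsf R}
\newcommand{\moral}[1]{\begin{center}\fbox{\begin{minipage}{.78\linewidth}#1\end{minipage}}\end{center}}

\begin{document}
\title{Input Redundancy for Quantum Circuits that Output Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parameterized quantum circuit receives a real input through two-level rotation gates. The number of these gates is its input redundancy. Gil Vidal and Theis bounded it from below by the logarithm of a rank of the target function. We show that when the output must be a measurement probability, no function of these ranks bounds the redundancy from above. This holds although the affine weights of the encoding, the width, and all other gates are free.

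For linear encoding we construct a fixed function of finite Fourier rank, built from three independent frequencies, whose uniform approximation on the real line to error $\eps$ takes redundancy $\Theta(\log(1/\eps))$. With $d\ge3$ independent frequencies, the worst case has order $d\log(1/\eps)$ as $\eps\to0$. With one or two, every $[0,1]$-valued target of finite Fourier rank has an exact circuit. For arcsine encoding on $[0,1]$ we characterize the exact probabilities. We give functions $h_N$ whose exact representation takes two gates as an expectation value and $\Theta(N)$ gates as a probability.

\par\noindent\textbf{Keywords:} parameterized quantum circuits, input redundancy, sums of squares; lower bounds.
\end{abstract}
\maketitle

\section{Introduction}
Many proposals for machine learning on quantum computers use a Parameterized Quantum Circuit (PQC) as a function approximator. A number $x$ determines the angles of some gates, the other gates are trained, and an observable is measured \cite{MNKF}. An unknown rotation cannot be copied, so a complicated function of $x$ calls for several encoding gates.

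Gil Vidal and Theis \cite{GT} named the number $n$ of these gates the \emph{input redundancy}. They considered the angles $a_jx+b_j$ (linear encoding) and $\arcsin(a_jx+b_j)$ (arcsine encoding), with weights adapted to the target. With linear encoding, a target with $r$ positive frequencies, that is, of \emph{Fourier rank} $r$, needs $n\ge\log_3(2r+1)$. With arcsine encoding a similar bound holds for the \emph{sc-rank}, the number of terms needed to write the target as a sum of products of affine functions and factors $\sqrt{1-(ax+b)^2}$. They asked for lower bounds on approximation.

The Fourier description has since become standard \cite{SSM}, and the weights $a_j=3^{j-1}$ are known to produce all $3^n$ frequencies \cite{STJ}. Recent lower bounds concern circuits with fixed weights \cite{LP} and the resources spent by the trainable gates \cite{SP}.

\subsection{The question}
The observable in \cite{GT} is arbitrary. In classification and in generative tasks, the output is the probability of an outcome. A single Pauli readout is the same model up to the substitution $h\mapsto2h-1$. We ask how far the rank bounds can be improved for such circuits.

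It is well known that quantum probabilities are sums of squares \cite{KLW}. A recent paper characterizes multivariate quantum signal processing by weighted sums of squares, and relates its query count to their degree \cite{MQSP}. Nonnegative polynomials which are not sums of squares exist in every dimension above two \cite{Sch00}, and there are classical degree lower bounds for positivity certificates \cite{Ste}.

A degree bound does not by itself bound the redundancy, because one gate with a large weight has large degree. We have to bound the \emph{number} of frequencies in a sum of squares, wherever they lie. The closest result that we know is the logarithmic bound of Fawzi, Saunderson and Parrilo for exact certificates on a cyclic group \cite{FSP}. Since $n$ gates produce exponentially many frequencies, we need a polynomial bound.

\subsection{Example}
Robinson's form \cite{Rob} is
\[
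\Rob(X_0,X_1,X_2)=\sum_{\rm cyclic}X_0^2(X_0^2-X_1^2)(X_0^2-X_2^2).
\]
It is nonnegative by Schur's inequality. Let $S(\theta)=\sin\theta+\frac16\sin^3\theta+\frac3{40}\sin^5\theta+\frac5{112}\sin^7\theta$, and put
\[
h(x)=\gamma\,\Rob\bigl(S(x)^8,\ S(\sqrt2x)-S(x)^2,\ S(\sqrt3x)-S(x)^2-S(x)^3\bigr),
\]
with $\gamma>0$ so small that $h\le1$. This function has finite Fourier rank. One finite circuit outputs it exactly, using an observable with spectrum in $[-\frac12,\frac32]$. Yet a probability that stays within $\eps$ of $h$ on $\RR$ needs at least $\frac1{48}\log_3(1/\eps)-O(1)$ linear encoding gates. The circuit has to supply $\eps^{-\Omega(1)}$ frequencies which do not occur in the target.

\subsection{Our results}
For linear encoding and each $d\ge3$ we give a fixed target, built from $d$ independent frequencies, for which the least redundancy $n$ at uniform error $\eps$ on $\RR$ satisfies
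\[
\frac{4d-11}{48}\log_3\frac1\eps-O_d(1)\ \le\ n\ \le\ \frac d2\log_2\frac1\eps+O_d(1)
\]
(Corollary~\ref{cor:main}). The upper bound holds for every $[0,1]$-valued trigonometric polynomial in $d$ frequencies, with an additive constant depending on the target. So the order is optimal in both $d$ and $\eps$. For $d\le2$ there is no growth with $1/\eps$.

The lower bound allows positive observables of any norm, and a constant multiplicative error on top of $\eps$. Both bounds also hold for probability circuits with $d$ separate inputs ranging over a compact cube (Corollary~\ref{cor:cube}).

For arcsine encoding on $[0,1]$, an expectation value function is an exact probability if and only if all its algebraic conjugates take values in $[0,1]$ (Theorem~\ref{thm:conj}). The cost of such an exact representation is unbounded already for expectation value functions of redundancy two, and we determine it up to constants for one family (Theorem~\ref{thm:arcsine}).

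To our knowledge, these are the first lower bounds on input redundancy that hold for all weights and are unbounded at bounded rank.

\subsection{Paper organization}
Section~\ref{sec:back} fixes the model and collects the tools for the upper bounds. Sections~\ref{sec:lin} and~\ref{sec:arc} treat the two encodings, and Section~\ref{sec:out} lists what remains open. Two auxiliary proofs are in the appendices.

\section{Background}\label{sec:back}
\subsection{Circuits and readouts}
We use the model of \cite{GT}, without the factor $2\pi$. A circuit of redundancy $n$ starts from a fixed state of a finite-dimensional system. It applies gates $e^{-i\eta_jH_j}$, $j=1,\dots,n$, where $H_j$ has eigenvalues $\pm\frac12$. Arbitrary input-independent channels act before, between and after these gates. The \emph{output} $g$ is the expectation of an observable $M$.

The whole circuit may depend on the target and the accuracy. The weights $a,b\in\RR^n$ are fixed before it is run. For a projector $\Pi$, the phase $e^{i\eta\Pi}$ costs one gate.

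We speak of a \emph{positive circuit} if $M\succeq0$, and of a \emph{probability circuit} if $0\preceq M\preceq I$. Given a positive circuit, purify the state and the channels. Write each gate as $e^{-i\eta_j/2}(\Pi_j^++e^{i\eta_j}\Pi_j^-)$ with the spectral projectors of $H_j$, and apply $M^{1/2}$ to the final vector. This gives vectors $p_s$ with
\begin{equation}\label{eq:amp}
g=\Bigl\|\sum_{s\in\{0,1\}^n}p_s\,e^{is\cdot\eta}\Bigr\|^2 .
\end{equation}
For linear encoding, any two frequencies inside the norm differ by an element of
\[
K_a=\{w\cdot a\mid w\in\{0,\pm1\}^n\},\qquad |K_a|\le3^n .
\]

\subsection{Sums of squares}
We identify the torus $\TT^d$ with $[-\pi,\pi]^d$ and give it the uniform probability measure. A function on $\TT^d$ is a \emph{sum of squares of order $D$} if it equals $\|P\|^2$ for a vector-valued trigonometric polynomial $P$ with frequencies in $\{0,\dots,D\}^d$.

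For an integer $Q\ge1$, let $W_Q$ be the positive multiple of $\prod_{j=1}^d\bigl(\sum_{k=0}^{\lfloor Q/4\rfloor}e^{ik\theta_j}\bigr)^4$ for which $J_Q=|W_Q|^2$ is a probability density. This Jackson kernel is even and satisfies
\begin{equation}\label{eq:moment}
\int|\zeta|^6J_Q(\zeta)\,d\zeta\le C_dQ^{-6}.
\end{equation}
Indeed, a geometric sum with $L$ terms has modulus at most $\min(L,\pi/|\theta|)$, and at least $2L/\pi$ for $|\theta|\le\pi/L$.

The next lemma is an instance of the polynomial kernel method \cite{FF,BR}. Appendix~\ref{app:kernel} contains a proof.

\begin{lemma}\label{lem:strict}
Let $F$ be a trigonometric polynomial on $\TT^d$ of degree at most $D\ge1$ in each variable, with $0<\eps\le F\le1$. Then $F$ is a sum of squares of order at most $C_dD/\sqrt\eps$.
\end{lemma}

In low dimension no margin is needed.

\begin{theorem}[Scheiderer \cite{Sch03,Sch06}]\label{thm:sch}
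Let $V$ be a nonsingular affine curve or surface over $\RR$ whose set of real points is compact. Every element of $\RR[V]$ which is nonnegative on the real points is a sum of squares in $\RR[V]$.
\end{theorem}

That sums of squares can be turned into circuits is not new; compare \cite{MQSP}. We need a version with few gates, proved in Appendix~\ref{app:circuit}.

\begin{proposition}\label{prop:circuit}
Let $F$ and $1-F$ be sums of squares of order $D\ge1$ on $\TT^d$. Then $F(\theta)$ is the exact output of a probability circuit with at most $d\lceil\log_2((d+1)D)\rceil+d^2$ encoding gates. Each angle is a positive integer multiple of one $\theta_j$, and these integers sum to $O_d(D)$.
\end{proposition}

\section{Linear input encoding}\label{sec:lin}
Let $Z=\{-1,0,1\}^2\setminus\{0\}$. Robinson's form satisfies
\begin{equation}\label{eq:rob}
\Rob(1,0,0)=1,\qquad \Rob(1,u)=0\quad(u\in Z).
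\end{equation}
It is not a sum of squares, because a cubic vanishing on $Z$ also vanishes at $0$. This argument goes back to Hilbert. We begin with a version of it for functions with a narrow spectrum.

\begin{lemma}\label{lem:nine}
There is an absolute constant $C$ with the following property. Let $0<\beta\le1$, and let $q(v)=\sum_\xi q_\xi e^{i\xi\cdot v}$ be a finite vector-valued sum on $\RR^2$ whose frequencies are pairwise within $\beta$ in the maximum norm. Then
\[
\|q(0)\|^2\le C\sum_{u\in Z}\|q(u)\|^2+C\int_{\RR^2}\frac{\beta^{10}\,\|q(v)\|^2}{(1+\beta|v|)^{10}}\,dv .
\]
\end{lemma}
\begin{proof}
After multiplying $q$ by a character, we may assume that its frequencies lie in $[-\beta,\beta]^2$. Fix a Schwartz function $\phi$ with $\int\phi(v)e^{-i\xi\cdot v}dv=1$ on $[-1,1]^2$. Then $q=q*\phi_\beta$, where $\phi_\beta(v)=\beta^2\phi(\beta v)$.

With $\mu_0=-2$ and $\mu_{\pm1}=1$, consider the mixed difference
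\[
\mathcal Df=\sum_{u\in\{-1,0,1\}^2}\mu_{u_1}\mu_{u_2}f(u)=\int_{[-1,1]^2}(1-|u_1|)(1-|u_2|)\,\partial_1^2\partial_2^2f(u)\,du .
\]
The integral formula gives $|\mathcal D\phi_\beta(\cdot-v)|\le C\beta^6(1+\beta|v|)^{-10}$. This bound has integral $O(\beta^4)$. By Cauchy--Schwarz, $\|\mathcal Dq\|^2$ is at most a constant times the integral in the statement. Finally, $4\|q(0)\|\le\|\mathcal Dq\|+2\sum_{u\in Z}\|q(u)\|$.
\end{proof}

Our target places small copies of the pattern \eqref{eq:rob} across a curved manifold. Let $d\ge3$, $m=d-2$ and $\nu=8m$. Write $\theta=(t,y,z)$ with $t\in\RR^m$, and set
\[
A(t)=\sum_{j=1}^mt_j^2,\qquad B(t)=\sum_{j=1}^m(jt_j^2+t_j^3),\qquad X^\circ(\theta)=\bigl(t_1^\nu,\ y-A(t),\ z-B(t)\bigr).
\]
Let $S$ be the Taylor polynomial of $\arcsin$ of degree $\nu-1$, composed with $\sin$. Put $X(\theta)=X^\circ(S(\theta_1),\dots,S(\theta_d))$. The map $X$ is periodic and Lipschitz, and
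\begin{equation}\label{eq:X}
|X(\theta)-X^\circ(\theta)|\le C_d|\theta|^{\nu+1}\qquad(\theta\in\RR^d).
\end{equation}
For $|\theta|\le1$ this holds because $S(\theta_j)=\theta_j+O(|\theta_j|^{\nu+1})$. For $|\theta|\ge1$ it holds because $X$ is bounded and $X^\circ$ has degree $\nu$. Define the trigonometric polynomial
\[
F_d=\gamma\,\Rob\circ X,
\]
where $\gamma=\gamma_d>0$ is chosen so that $0\le F_d\le1$.

\begin{theorem}\label{thm:main}
For $d\ge3$ and $\Lambda\ge1$ there is $c=c(d,\Lambda)>0$ such that the following holds. Let $Q\ge1$ be an integer, and let $\omega\in\RR^d$ satisfy $k\cdot\omega\ne0$ for all $k\in\ZZ^d$ with $0<|k|_\infty\le2Q$. Put $h(x)=F_d(x\omega)$. If a positive circuit with linear encoding and weights $a\in\RR^n$ has an output $g$ with
\begin{equation}\label{eq:hyp}
\Lambda^{-1}h-Q^{-6}\le g\le\Lambda h+Q^{-6}\qquad\text{on }\RR,
\end{equation}
then $3^n\ge|K_a|\ge c\,Q^{(4d-11)/8}$.
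\end{theorem}

The idea is as follows. If $K_a$ is small, the manifold $y=A(t)$, $z=B(t)$ has a point where no frequency is nearly normal to it. Averaging along the tangent space at that point splits the output into squares with narrow spectra. The same averaging hardly changes the pattern \eqref{eq:rob}, which contradicts Lemma~\ref{lem:nine}. The averaging is a wave packet decomposition, as in Fourier restriction theory. Testing for squares at a generic point is also the idea behind \cite{Sch18}.

\begin{proof}
We use a small number $\kappa>0$, to be fixed in terms of $d$ and $\Lambda$. Constants $C$ depend only on $d$ and $\Lambda$, and not on $\kappa$ or $Q$. Since $|K_a|\ge1$, we may assume that $Q$ is large in terms of $d$ and $\kappa$.

\emph{Step 1: passing to the torus.}
By \eqref{eq:amp}, $g(x)=\|\sum_{\xi\in\RR}p_\xi e^{i\xi x}\|^2$. Only finitely many $p_\xi$ are nonzero, and the differences of their indices lie in $K_a$. Write $W_Q=\sum_kw_ke^{ik\cdot\theta}$, with $k\in\{0,\dots,Q\}^d$, and put
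\[
P_\alpha(\theta)=\sum_kw_k\,p_{\alpha+k\cdot\omega}\,e^{ik\cdot\theta}\quad(\alpha\in\RR),\qquad G=\sum_\alpha\|P_\alpha\|^2 .
\]
Only finitely many $P_\alpha$ are nonzero. Expanding both sides shows that
\[
G(\theta)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Tg(x)\,J_Q(\theta-x\omega)\,dx .
\]
For $Q\ge\deg F_d$, the assumption on $\omega$ implies that the same mean sends $h$ to $F_d*J_Q$ and $1$ to $1$. As $J_Q\ge0$, \eqref{eq:hyp} gives
\begin{equation}\label{eq:torus}
\Lambda^{-1}F_d*J_Q-Q^{-6}\le G\le\Lambda\,F_d*J_Q+Q^{-6}.
\end{equation}
Two frequencies of the same $P_\alpha$ differ by an element of
\[
\Delta=\{k\in\ZZ^d\mid |k|_\infty\le Q,\ k\cdot\omega\in K_a\}.
\]
The assumption on $\omega$ also gives $|\Delta|\le|K_a|$.

\emph{Step 2: choosing a point.}
Set
\[
\lambda=(\kappa Q)^{-1/\nu},\qquad \ell=\kappa\lambda^{\nu/2},\qquad \delta=\kappa^{-2}\lambda^{\nu/2}.
\]
For large $Q$ we have $\lambda\le\min(\kappa,\frac1{48m})$ and $\delta\le1$. The tangent vectors of the manifold at $t\in[\lambda,2\lambda]^m$ are $\tau_j=(e_j,\,2t_j,\,2jt_j+3t_j^2)$, $j=1,\dots,m$.

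For $k=(k_1,\dots,k_m,k_y,k_z)$ let $|k|'=\max(|k_y|,|k_z|)$. Call $t$ \emph{bad for $k$} if $\max_j|k\cdot\tau_j|<\delta|k|'$. We claim that the bad $t$ have measure at most $C\delta^{m-1/2}$.

We may scale $k$ so that $|k|'=1$. The quantity
\[
k\cdot\tau_j=k_j+2(k_y+jk_z)t_j+3k_zt_j^2
\]
depends on $t_j$ alone. If $|k_y+jk_z|\ge\frac1{4m}$, its derivative has modulus at least $\frac1{4m}$ on $[\lambda,2\lambda]$. Then $|k\cdot\tau_j|<\delta$ on a set of length at most $C\delta$.

If $|k_z|\le\frac1{2m}$, then $|k_y|=1$, and this applies to every $j$. Otherwise it applies to all $j$ but at most one. For that one the second derivative has modulus at least $3/m$, so the length is at most $C\sqrt\delta$. Multiplying the lengths proves the claim.

The fraction of the cube that is bad for a given $k$ is therefore at most
\[
C\delta^{m-1/2}\lambda^{-m}=C\kappa^{1-2m}\lambda^{\nu(4m-3)/8}=C_\kappa Q^{-(4d-11)/8}.
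\]
Suppose, for a contradiction, that $|K_a|<Q^{(4d-11)/8}/C_\kappa$. Then we can fix a point $t$ with
\begin{equation}\label{eq:good}
\max_j|k\cdot\tau_j|\ge\delta|k|'\qquad\text{for all }k\in\Delta .
\end{equation}

\emph{Step 3: averaging along the tangent space.}
Let $\theta^*=(t,A(t),B(t))$ and $\rho=t_1^\nu\in[\lambda^\nu,2^\nu\lambda^\nu]$. Note that $1/(Q\rho)\le\kappa$. For $s\in\RR^m$ and $v\in\RR^2$ put
\[
\theta(s,v)=\theta^*+\ell\sum_js_j\tau_j+\rho\,(0,v).
\]
Fix a Schwartz function $\chi$ on $\RR^m$ with $\int|\chi|^2=1$ whose unitary Fourier transform $\hat\chi$ is supported in $[-\frac12,\frac12]^m$. Define
\[
\Phi(v)=\rho^{-6}\int|\chi(s)|^2\,G(\theta(s,v))\,ds .
\]
Plancherel's theorem in $s$ gives $\Phi(v)=\sum_\alpha\int_{\RR^m}\|q_{\alpha,\sigma}(v)\|^2d\sigma$, where
\[
q_{\alpha,\sigma}(v)=\rho^{-3}\sum_k\hat P_\alpha(k)\,e^{ik\cdot\theta^*}\,\hat\chi\bigl(\sigma-\ell(k\cdot\tau_j)_j\bigr)\,e^{i\rho(k_y,k_z)\cdot v}.
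\]
If $k$ and $k'$ both contribute to this sum, then $k-k'\in\Delta$ and $\ell\max_j|(k-k')\cdot\tau_j|\le1$. By \eqref{eq:good},
\[
\rho\,|k-k'|'\le\frac\rho{\ell\delta}\le2^\nu\kappa=:\beta .
\]
We take $\kappa\le2^{-\nu}$, apply Lemma~\ref{lem:nine} to every $q_{\alpha,\sigma}$, and sum and integrate. This yields
\begin{equation}\label{eq:nine}
\Phi(0)\le C\sum_{u\in Z}\Phi(u)+C\int\frac{\beta^{10}\,\Phi(v)}{(1+\beta|v|)^{10}}\,dv .
\end{equation}

\emph{Step 4: the pattern survives.}
Let $s$ and $\zeta$ be independent random vectors with densities $|\chi|^2$ and $J_Q$. Put $Y(v)=X(\theta(s,v)+\zeta)/\rho$ and $\Psi(v)=\gamma\,\mathbb E\,\Rob(Y(v))$. Since $\Rob$ is homogeneous of degree six, \eqref{eq:torus} gives
\begin{equation}\label{eq:sandwich}
\Lambda^{-1}\Psi-\kappa^6\le\Phi\le\Lambda\Psi+\kappa^6 .
\end{equation}

Let $|v|_\infty\le1$. Three errors separate $Y(v)$ from $(1,v)$.
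\begin{itemize}
\item The first coordinate of $X^\circ(\theta(s,v))$ is $\rho(1+\ell s_1/t_1)^\nu$, and $\ell/t_1\le\kappa$. Because the $\tau_j$ are tangent, the other two coordinates differ from $\rho v$ by at most $C\ell^2(1+|s|)^3$, and $\ell^2\le\kappa^2\rho$.
\item We have $|\theta(s,v)|\le C\lambda(1+|s|)$. By \eqref{eq:X}, replacing $X^\circ$ by $X$ costs at most $C\kappa\rho(1+|s|)^{\nu+1}$.
\item Adding $\zeta$ changes $X$ by at most $C|\zeta|$. By \eqref{eq:moment}, this has $L^6$ norm at most $C/Q\le C\kappa\rho$.
\end{itemize}
All moments of $s$ are finite, so $\|Y(v)-(1,v)\|_{L^6}\le C\kappa$. Hence $|\Psi(v)-\gamma\Rob(1,v)|\le C\kappa$.

For arbitrary $v$, the Lipschitz bound gives $|Y(v)|\le|Y(0)|+C|v|$, so $\Psi(v)\le C(1+|v|)^6$. Together with \eqref{eq:rob} and \eqref{eq:sandwich}, these estimates give
\begin{equation}\label{eq:three}
\Phi(0)\ge\gamma/\Lambda-C\kappa,\qquad \Phi(u)\le C\kappa\quad(u\in Z),\qquad \Phi(v)\le C(1+|v|)^6 .
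\end{equation}
As $1+|v|\le(1+\beta|v|)/\beta$, the integral in \eqref{eq:nine} is at most $C\beta^2$. So \eqref{eq:nine} implies $\gamma/\Lambda\le C\kappa$, which is false for small $\kappa$. This contradiction proves the theorem.
\end{proof}

The frequencies of a finite trigonometric sum $h\colon\RR\to[0,1]$ generate a free abelian group. If $\omega\in\RR^d$ lists a basis, then $h(x)=F(x\omega)$ for a trigonometric polynomial $F$, and $0\le F\le1$ by Kronecker's theorem. So part (1) below covers all such $h$.

\begin{corollary}\label{cor:main}
Let $\omega\in\RR^d$ have rationally independent entries, let $F\colon\TT^d\to[0,1]$ be a trigonometric polynomial, and let $0<\eps\le\frac14$. Put $h(x)=F(x\omega)$ and $h_\eps=\eps+(1-2\eps)h$, so that $|h_\eps-h|\le\eps$. The following statements hold for linear encoding.
\begin{enumerate}
\item A probability circuit with $n\le\frac d2\log_2(1/\eps)+C_F$ outputs $h_\eps$ exactly. If $d\le2$, some probability circuit outputs $h$ itself.
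\item If $d\ge3$ and $F=F_d$, every positive circuit with $\Lambda^{-1}h-\eps\le g\le\Lambda h+\eps$ on $\RR$ has
\[
n\ge\frac{4d-11}{48}\log_3\frac1\eps-C_{d,\Lambda}.
\]
\item For $F=F_d$, the same bound holds for every positive circuit whose output equals $h_\eps$ on some interval of positive length.
\end{enumerate}
\end{corollary}

\moral{For a fixed target of finite Fourier rank, a probability circuit with linear encoding may need a number of encoding gates proportional to the number of digits of uniform accuracy on $\RR$.}

\begin{proof}
(1) Apply Lemma~\ref{lem:strict} to $\eps+(1-2\eps)F$ and to its complement, and then Proposition~\ref{prop:circuit} with $\theta=x\omega$. For $d\le2$, apply Theorem~\ref{thm:sch} to $F$ and $1-F$ instead of the lemma.

(2) Use Theorem~\ref{thm:main} with $Q=\lfloor\eps^{-1/6}\rfloor$.

(3) By analyticity the output equals $h_\eps$ on $\RR$, so (2) applies with $\Lambda=1$.
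\end{proof}

Since $(4d-11)/48\ge d/144$ for $d\ge3$, the leading terms differ by an absolute constant factor. Part (3) is in the local, exact setting of \cite{GT}, and the Fourier rank of $h_\eps$ does not depend on $\eps$. The sign of the observable matters: if $M$ is the observable in (1) for $\eps=\frac14$, then $2M-\frac12I$ outputs $h$ exactly.

With several inputs, the lower bound needs only a compact domain.

\begin{corollary}\label{cor:cube}
Let $d\ge3$, and consider probability circuits with input $\theta\in\RR^d$ and angles $a_j\cdot\theta+b_j$, where $a_j\in\RR^d$. The least redundancy needed to approximate $F_d$ within $\eps\le\frac14$ uniformly on $[-1,1]^d$ lies between $\frac{4d-11}{48}\log_3(1/\eps)-C_d$ and $\frac d2\log_2(1/\eps)+C_d$.
\end{corollary}
\begin{proof}
The upper bound is proved as before. For the lower bound, omit Step 1 and take $G=g$, $\Delta=K_a\subset\RR^d$, $Q=\lfloor\eps^{-1/6}\rfloor$, $\Lambda=1$ and $\zeta=0$. Steps 2 and 3 did not use that frequencies are integers.

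In Step 4, we only know $|g-F_d|\le1$ outside the cube. If $\rho|v|\le\frac12$, then $\theta(s,v)$ leaves the cube only when $|s|\ge1/(C\ell)$. This has probability at most $C\ell^{12}\le C\kappa\rho^6$, which adds $C\kappa$ to the error in \eqref{eq:sandwich}. If $\rho|v|>\frac12$, then $\Phi(v)\le\rho^{-6}\le(2|v|)^6$. So \eqref{eq:three} still holds.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also applies to $\omega=(1,N,N^2)$ with $N=2Q+1$. The periodic targets $F_3(x,Nx,N^2x)$ have bounded Fourier rank, and a probability within $Q^{-6}$ of them on $\RR$ needs $\Omega(\log N)$ gates. By the Fej\'er--Riesz theorem and Proposition~\ref{prop:circuit}, $O(\log N)$ gates represent them exactly.
\end{remark}

\section{Arcsine input encoding}\label{sec:arc}
In this section the input ranges over $[0,1]$. The angles are $\eta_j=\arcsin(a_jx+b_j)$, and we require $|a_jx+b_j|\le1$ on all of $[0,1]$.

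Put $r_e=\sqrt{x-e}$ for $e\le0$ and $r_e=\sqrt{e-x}$ for $e\ge1$. For a finite set $T$ of such numbers, put $r_T=\prod_{e\in T}r_e$. No nonempty product of linear polynomials with distinct roots is a square, so the $r_T$ are linearly independent over $\CC(x)$.

Fix a finite set $E\subset\RR\setminus(0,1)$. Let $\mathcal A_E$ be the ring of functions $h=\sum_{T\subseteq E}h_Tr_T$ with $h_T\in\RR[x]$. Each $\sigma\in\{\pm1\}^E$ defines an automorphism $h\mapsto h^\sigma$ by $r_e\mapsto\sigma_er_e$. We call the functions $h^\sigma$ the \emph{conjugates} of $h$. Enlarging $E$ does not change them.

A nonconstant $ax+b$ maps an interval $[u,v]\supseteq[0,1]$ onto $[-1,1]$. Let $\theta=\arccos(ax+b)=\frac\pi2-\eta$. Then $\cos\frac\theta2$ and $\sin\frac\theta2$ are, in some order, constant multiples of $r_u$ and $r_v$. Hence the gate has the form $r_uU+r_vU'$ with constant matrices $U,U'$. The output of a positive circuit is therefore
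\begin{equation}\label{eq:arc}
g=\|p\|^2,\qquad p=\sum_{T\subseteq E}p_Tr_T,\qquad 2\deg p_T+|T|\le n,
\end{equation}
with vector-valued polynomials $p_T$. Moreover $g^\sigma=\|p^\sigma\|^2$.

All sets $T$ occurring in $p$ have sizes of the same parity. So every output, for any observable, is \emph{even}: its expansion involves only sets of even size.

\begin{theorem}\label{thm:conj}
Let $h$ be the output of a circuit with arcsine encoding on $[0,1]$. Then $h$ is the output of a probability circuit with arcsine encoding on $[0,1]$ if and only if every conjugate of $h$ maps $[0,1]$ into $[0,1]$.
\end{theorem}
\begin{proof}
Necessity follows from \eqref{eq:arc}, applied to $M$ and $I-M$.

For sufficiency, enlarge $E$ so that it contains $-1,0,1,2$. The ring $\mathcal A_E$ is the coordinate ring of the curve with equations $r_e^2=\pm(x-e)$, $e\in E$. At most one $r_e$ vanishes at any complex point, so the curve is nonsingular. Its real points consist of an $x\in[0,1]$ and a choice of signs, and they form a compact set. By Theorem~\ref{thm:sch}, $h$ and $1-h$ are sums of squares in $\mathcal A_E$.

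We can take squares of even elements. Indeed, averaging over the change of all signs replaces each square $f^2$ by $f_{\rm even}^2+f_{\rm odd}^2$, and $f_{\rm odd}^2=(r_0f_{\rm odd})^2+(r_1f_{\rm odd})^2$. We obtain a unit vector $\psi(x)=P_1(x)\oplus P_0(x)$ with even entries and $\|P_1\|^2=h$.

For $u,u'\le0$ we have
\[
r_ur_{u'}=(r_ur_2)(r_{u'}r_2)-(r_ur_1)(r_{u'}r_1).
\]
A symmetric identity, using $r_{-1}$ and $r_0$, holds for two right endpoints. So every even element is a polynomial in $x$ and the products $r_ur_v$ with $u\le0$ and $v\ge1$. These are affine functions of $\cos\theta$ and $\sin\theta$, for the angle $\theta$ of the gate with interval $[u,v]$. Thus $\psi=\sum_k\psi_ke^{ik\cdot\theta}$ is a trigonometric polynomial in finitely many such angles.

A linear combination of unitaries \cite{CW} prepares $\psi(x)$ with success amplitude $1/\sum_k\|\psi_k\|$, using finitely many encoding gates. This amplitude is known and independent of $x$. Inverse gates are available by changing the sign of the Hamiltonian. Exact amplitude amplification \cite{BHMT} therefore prepares $\psi(x)$ with certainty, and we measure the projector onto its first summand.
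\end{proof}

The number of gates in this theorem cannot be bounded in terms of the redundancy of the original circuit. For odd $N\ge3$ and $j=1,2$, put $\alpha_j=j/N$ and $c_j=\sqrt{(x+\alpha_j^2)(1-x)}$.

\begin{theorem}\label{thm:arcsine}
There is an absolute constant $B_0\ge1$ such that, with $\gamma_0=1/(10B_0^2)$, the functions
\[
h_N(x)=\gamma_0\bigl((\alpha_1+c_1)(\alpha_2+c_2)+B_0x\bigr)
\]
have the following properties for arcsine encoding on $[0,1]$.
\begin{enumerate}
\item $h_N$ has sc-rank at most four, and it is the output of a circuit with $n=2$ and $\|M\|\le1$.
\item Every positive circuit with output $h_N$ has $n\ge N/\sqrt{8B_0}$.
\item A probability circuit with $n=O(N)$ outputs $h_N$.
\end{enumerate}
\end{theorem}

\moral{With arcsine encoding on $[0,1]$, turning a two-gate expectation value into an exact probability can be possible and still take arbitrarily many gates.}

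\begin{proof}
Let $\theta_j=\arccos\frac{1-\alpha_j^2-2x}{1+\alpha_j^2}$ be the angle of the gate with interval $[-\alpha_j^2,1]$. Then
\begin{equation}\label{eq:angles}
x=\tfrac12\bigl(1-\alpha_j^2-(1+\alpha_j^2)\cos\theta_j\bigr),\qquad c_j=\tfrac12(1+\alpha_j^2)\sin\theta_j .
\end{equation}

(1) The four terms are multiples of $\alpha_1\alpha_2+B_0x$, $c_1$, $c_2$ and $c_1c_2$. Rotate two qubits by $\theta_1$ and $\theta_2$, and replace the sines and cosines in \eqref{eq:angles} by Pauli matrices. The resulting observable has norm at most $\gamma_0(4+B_0)\le1$.

(2) Write $h_N=\|p\|^2$ as in \eqref{eq:arc}, where $E$ contains $1$ and $u_j=-\alpha_j^2$. Thus $c_j=r_{u_j}r_1$. Averaging $h_N^\sigma=\|p^\sigma\|^2$ over all $\sigma$ gives
\begin{equation}\label{eq:avg}
\sum_Tr_T^2\|p_T\|^2=\gamma_0(\alpha_1\alpha_2+B_0x).
\end{equation}
The terms with $T\supseteq\{u_1,u_2\}$ sum to $(x+\alpha_1^2)(x+\alpha_2^2)V(x)$. Here $V$ is a polynomial of degree at most $n-2$ which is nonnegative on $[0,1]$. The other terms are nonnegative too, so \eqref{eq:avg} implies
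\begin{equation}\label{eq:V}
0\le xV(x)\le\gamma_0B_0\qquad(0\le x\le1).
\end{equation}

At $x=0$ we have
\[
\|p^\sigma(0)\|^2=\gamma_0\alpha_1\alpha_2(1+\sigma_{u_1}\sigma_1)(1+\sigma_{u_2}\sigma_1).
\]
Fix all signs except $\sigma_{u_1}$ and $\sigma_{u_2}$. For three of the four remaining choices, $p^\sigma(0)$ vanishes. For the fourth, its squared norm is $4\gamma_0\alpha_1\alpha_2$. So the coefficient of $\sigma_{u_1}\sigma_{u_2}$ in $p^\sigma(0)$ has squared norm $\gamma_0\alpha_1\alpha_2/4$. Averaging over the other signs gives $\alpha_1^2\alpha_2^2V(0)=\gamma_0\alpha_1\alpha_2/4$, that is, $V(0)=\gamma_0N^2/8$.

Now $V(0)$ is the derivative of $xV(x)$ at $0$. By \eqref{eq:V} and Markov's inequality for polynomials, it is at most $n^2\gamma_0B_0$. This proves (2).

(3) Let $w$ be the polynomial with $w(\sin^2\phi)=\sin(N\phi)/(N\sin\phi)$, namely
\[
w(x)=\prod_{k=1}^{(N-1)/2}\Bigl(1-\frac x{\sin^2(k\pi/N)}\Bigr).
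\]
With $\mu=|x|+N^{-2}$ and an absolute constant $C$, we have
\begin{equation}\label{eq:w}
w^2\le\frac C{N^2\mu},\qquad \Bigl|\frac{1-w^2}x\Bigr|\le\frac C\mu\qquad(-4/N^2\le x\le1).
\end{equation}
For $x\ge4/N^2$ this follows from $w^2\le1/(N^2x)$. For $|x|\le4/N^2$ it follows from $|w-1|\le e^{N^2|x|/2}-1$, which the product formula gives.

Put $A_j=\alpha_j+c_j$ and $y_j=1-\alpha_j^2-x$. Define two polynomials in the variables $x,c_1,c_2$:
\[
q=\frac{wA_1A_2}{2\sqrt{\alpha_1\alpha_2}},\qquad
G=\frac{1-w^2}xA_1A_2-\frac{w^2}{4\alpha_1\alpha_2}\bigl(2\alpha_1A_1y_2+2\alpha_2A_2y_1+xy_1y_2\bigr).
\]
As functions on $[0,1]$, $A_j^2=2\alpha_jA_j+xy_j$, and hence $A_1A_2=q^2+xG$.

Extend $q$ and $G$ to independent angles $(\theta_1,\theta_2)\in\TT^2$ as follows. Define $c_j$ by \eqref{eq:angles}, let $x_j$ be the expression given there for $x$, and set $x=(x_1+x_2)/2$. The extensions are real trigonometric polynomials of degree $O(N)$. Since $x_j\in[-\alpha_j^2,1]$,
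\[
c_j^2=(x_j+\alpha_j^2)(1-x_j)\le2(2x+\alpha_1^2+\alpha_2^2)\le10\mu .
\]
So $\alpha_j$ and $|A_j|$ are $O(\sqrt\mu)$. By \eqref{eq:w}, $q$ and $G$ are bounded on $\TT^2$ by an absolute constant. Choose $B_0\ge1$ so that $|q|,|G|\le B_0/2$.

The function $f_1=q^2/B_0^2$ is a square and is at most $\frac14$. The function $f_2=(B_0+G)/(2B_0)$ takes values in $[\frac14,\frac34]$. By Lemma~\ref{lem:strict}, $f_1$, $f_2$ and their complements are sums of squares of order $O(N)$. Apply Proposition~\ref{prop:circuit}, and implement a gate with angle $L\theta_j$ by $L$ arcsine gates. This gives probability circuits for $f_1$ and $f_2$ with $O(N)$ gates.

The function $x$ is a probability with one gate. Finally,
\[
h_N=\gamma_0B_0^2\,f_1+2\gamma_0B_0\,xf_2,
\]
and the two coefficients sum to less than one. Running the three circuits side by side and combining their outcomes gives $h_N$.
\end{proof}

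\section{Conclusions and outlook}\label{sec:out}
The Fourier rank and the sc-rank count the terms of a target. A circuit that outputs a probability must also produce amplitudes for it, and for both encodings these can require arbitrarily many more terms. Training the weights does not remove this cost. In our examples, allowing the observable a negative eigenvalue of constant size does.

Three questions remain. First, the leading constants in Corollary~\ref{cor:main} do not match. Second, for two independent frequencies Theorem~\ref{thm:sch} gives an exact circuit but no estimate of its size. Third, our lower bounds assume, as in \cite{GT}, that the weights are fixed in advance. We do not know what happens when they are chosen from the outcomes of intermediate measurements.

\begin{thebibliography}{99}
\bibitem{ANW} P.~Arrighi, V.~Nesme, R.~Werner, Unitarity plus causality implies localizability, J.~Comput.\ System Sci.\ 77 (2011).
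\bibitem{BR} F.~Bach, A.~Rudi, Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials, arXiv:2211.04889.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, A.~Tapp, Quantum amplitude amplification and estimation, Contemp.\ Math.\ 305 (2002).
\bibitem{CW} A.~Childs, N.~Wiebe, Hamiltonian simulation using linear combinations of unitary operations, Quantum Inf.\ Comput.\ 12 (2012).
\bibitem{FF} K.~Fang, H.~Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, Math.\ Program.\ 190 (2021).
\bibitem{FSP} H.~Fawzi, J.~Saunderson, P.~Parrilo, Equivariant semidefinite lifts of regular polygons, arXiv:1409.4379.
\bibitem{GT} F.~J.~Gil Vidal, D.~O.~Theis, Input redundancy for parameterized quantum circuits, arXiv:1901.11434.
\bibitem{KLW} J.~Kaniewski, T.~Lee, R.~de Wolf, Query complexity in expectation, ICALP 2015.
\bibitem{LP} A.~Y.~Liu, L.~Pira, The cost of removing tunability in quantum data re-uploading, arXiv:2606.25598.
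\bibitem{MNKF} K.~Mitarai, M.~Negoro, M.~Kitagawa, K.~Fujii, Quantum circuit learning, arXiv:1803.00745.
\bibitem{MQSP} Multivariate quantum signal processing on commuting Hermitian operators, arXiv:2612.38137.
\bibitem{Rob} R.~M.~Robinson, Some definite polynomials which are not sums of squares of real polynomials, in: Selected Questions of Algebra and Logic, Novosibirsk, 1973.
\bibitem{Sch00} C.~Scheiderer, Sums of squares of regular functions on real algebraic varieties, Trans.\ Amer.\ Math.\ Soc.\ 352 (2000).
\bibitem{Sch03} C.~Scheiderer, Sums of squares on real algebraic curves, Math.\ Z.\ 245 (2003).
\bibitem{Sch06} C.~Scheiderer, Sums of squares on real algebraic surfaces, Manuscripta Math.\ 119 (2006).
\bibitem{Sch18} C.~Scheiderer, Spectrahedral shadows, SIAM J.\ Appl.\ Algebra Geom.\ 2 (2018).
\bibitem{SSM} M.~Schuld, R.~Sweke, J.~J.~Meyer, The effect of data encoding on the expressive power of variational quantum machine learning models, arXiv:2008.08605.
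\bibitem{SP} O.~Shaya, L.~Pira, Quantum resources constrain function approximation, arXiv:2611.30789.
\bibitem{STJ} S.~Shin, Y.~S.~Teo, H.~Jeong, Exponential data encoding for quantum supervised learning, arXiv:2206.12105.
\bibitem{Ste} G.~Stengle, Complexity estimates for the Schm\"udgen Positivstellensatz, J.~Complexity 12 (1996).
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:strict}}\label{app:kernel}
Let $T$ be convolution with $J_Q$, acting on the real trigonometric polynomials of degree at most $D$ in each variable, with the supremum norm. Since $J_Q$ is even, Taylor's formula, Bernstein's inequality and \eqref{eq:moment} give $\|T-I\|\le C_d(D/Q)^2$.

Choose $Q=O_d(D/\sqrt\eps)$ so that this is at most $\eps/2$. Then $T$ is invertible, and $\tilde F=T^{-1}F$ satisfies $\|\tilde F-F\|_\infty\le\eps$. In particular $\tilde F\ge0$. Therefore
\[
F(\theta)=\int\tilde F(\zeta)\,|W_Q(\theta-\zeta)|^2\,d\zeta=\|P(\theta)\|^2,\qquad P(\theta)=\tilde F^{1/2}\,W_Q(\theta-\cdot)\in L^2(\TT^d).
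\]
The function $P$ has frequencies in $\{0,\dots,Q\}^d$, and its coefficients span a finite-dimensional space. \qed

\section{Proof of Proposition~\ref{prop:circuit}}\label{app:circuit}
We write a translation-invariant unitary as a product of commuting local ones, a device taken from quantum cellular automata \cite{ANW}.

Let $F=\|P_1\|^2$ and $1-F=\|P_0\|^2$, and put $\psi=P_1\oplus P_0$. Adjoin a unit vector $\psi_*$ orthogonal to the range of $\psi$. Write
\[
u(\theta)=\frac{\psi_*-\psi(\theta)}{\sqrt2}=\sum_{k\in\{0,\dots,D\}^d}u_ke^{ik\cdot\theta}.
\]
For $r\in\ZZ^d$, define a finitely supported sequence on $\ZZ^d$ by $f_r(p)=u_{r-p}$. Since $\|u(\theta)\|=1$ for all $\theta$, the $f_r$ are orthonormal. So the reflections $\Omega\mapsto\Omega-2\langle f_r,\Omega\rangle f_r$ commute.

For the plane wave $\Omega(p)=e^{ip\cdot\theta}\psi_*$ we have $\langle f_r,\Omega\rangle=e^{ir\cdot\theta}/\sqrt2$. The product of all the reflections therefore maps it to
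\[
p\mapsto e^{ip\cdot\theta}\bigl(\psi_*-\sqrt2\,u(\theta)\bigr)=e^{ip\cdot\theta}\psi(\theta).
\]

Let $L$ be the least power of two with $L\ge(d+1)D$. For $c=0,\dots,d$, tile $\ZZ^d$ by the $L\ZZ^d$-translates of $B_c=\{cD,\dots,cD+L-1\}^d$. In each coordinate, the walls of these tilings lie at half-integers that are at least $D$ apart. So each coordinate causes the cube $r-\{0,\dots,D\}^d$ to be cut by at most one tiling, and some tiling leaves it uncut. Give $r$ the least such $c$ as its color.

The product $U_c$ of the reflections of color $c$ acts by the same unitary on each tile of tiling $c$. This unitary does not depend on $\theta$. As $U_c$ commutes with translations by $L\ZZ^d$, it preserves the relations $\Omega(p+Le_j)=e^{iL\theta_j}\Omega(p)$.

At stage $c$ the circuit stores the current sequence $\Omega$ as
\[
L^{-d/2}\sum_{p\in B_c}|p\bmod L\rangle\otimes\Omega(p),
\]
and applies $U_c$. The initial state is prepared by Hadamard gates and $d\log_2L$ phases with angles $2^l\theta_j$.

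To pass from $B_c$ to $B_{c+1}$, the circuit multiplies by $e^{iL\theta_j}$ the amplitudes with $p_j\bmod L\in\{cD,\dots,(c+1)D-1\}$, for each $j$. There are $d$ such passages, and each takes $d$ gates.

The final state is a unit vector tensored with $\psi(\theta)$. Measuring the projector onto the summand of $P_1$ gives $F(\theta)$. We have used $d\log_2L+d^2$ gates, whose integer weights sum to $d(L-1)+d^2L=O_d(D)$. \qed

\end{document}
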